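# The Cost of Classical Likelihood for Total Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear Gaussian causal models with equal error variances, confidence regions for total effects are built by inverting one test for each causal ordering. Dual likelihood gives these tests in closed form, whereas the classical likelihood has been maximized numerically. In this article, we determine how much harder the classical problem is. If cause and outcome are $N$ positions apart, the constrained likelihood equations have exactly $(4^N-1)/3$ complex solutions for generic data, and their Galois group is the full symmetric group. Thus, one intermediate variable already rules out a solution by radicals. Nevertheless, the likelihood region for all total effects of a cause is convex precisely when the permitted increase in the sum of residual variances is at most the smallest residual variance of an intermediate variable. This is also a sharp computational threshold. Up to it, the likelihood ratio is computable in polynomial time. At any fixed factor above it, the problem is NP-hard, already for two outcomes. Finally, for controlled effects under joint interventions, neither likelihood has a closed form in general, and both are NP-hard to maximize.

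**MSC2020:** 62D20, 62H22, 62R01.
**Keywords:** causal effects, dual likelihood, maximum likelihood degree, profile likelihood, computational complexity.

## 1. Introduction

Inverting likelihood ratio tests is a standard way to quantify uncertainty about a causal effect. In a linear structural causal model, the likelihood is easy to maximize over the direct effects. A total effect, however, is a sum of products of direct effects, so a hypothesis about it leads to a nonconvex problem. Such problems are usually passed to numerical optimizers (Tofighi and Kelley, 2020; Cheung and Pesigan, 2023). An optimizer that stops at a merely local solution overstates the test statistic and may remove values from the confidence region that belong to it.

For models with equal error variances, Strieder et al. (2021) and Strieder and Drton (2023) used test inversion to account for an unknown causal ordering. Subsequently, Strieder and Drton (2024a) replaced the likelihood by the dual likelihood and obtained closed-form regions, an approach they extended to other variance assumptions in Strieder and Drton (2024b). Their motivation is that the classical problem has no closed-form solution, and their simulations show large savings in time. To our knowledge, the absence of a closed form has not been proved, and neither a global guarantee nor a hardness result is available for the classical problem.

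In this work, we ask what exactly dual likelihood saves. After reviewing the two tests (Section 2), we count the solutions of the classical likelihood equations and determine their Galois group (Section 3). We then locate the exact point at which classical likelihood regions cease to be convex and show that computation becomes NP-hard beyond it (Section 4). Both sections also treat joint interventions, where dual likelihood loses its advantage. Section 5 discusses consequences and open questions.

## 2. Background

This section recalls the model, the causal effects of interest, and the two optimization problems that we compare.

### 2.1. Total and Controlled Effects

We observe $n$ independent copies of a vector $X\in\mathbb R^d$ that solves $X=BX+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2I)$ (Peters and Bühlmann, 2014). The sample covariance matrix $S$ is assumed to be positive definite. Throughout, we fix a causal ordering, that is, a complete directed acyclic graph (DAG). Thus, $B$ ranges over all strictly lower triangular matrices.

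With $A=(I-B)^{-1}$, the total effect of $i$ on $j>i$ is $\mathcal C(i\to j)=A_{ji}$. It is the sum, over directed paths from $i$ to $j$, of the products of edge weights. More generally, split the nodes strictly between $i$ and $j$ into a set $H$ of *held* nodes and a set $F$ of *free* nodes. The controlled effect
$$
\mathcal C_H(i\to j):=\frac{\partial}{\partial x_i}\,\mathbb E[X_j\mid \mathrm{do}(X_i=x_i,X_H=x_H)]
$$
is the sum over those paths whose interior nodes lie in $F$. It is the total effect if $H=\emptyset$ and the direct effect if $F=\emptyset$.

We write $S=\hat A\,\mathrm{diag}(s)\,\hat A^T$, where $\hat A=(I-\hat B)^{-1}$ is lower triangular with unit diagonal. Here, $\hat B$ is the least squares estimate and $s_k$ is the residual variance of node $k$ given its predecessors.

### 2.2. Likelihood and Dual Likelihood Ratio Tests

The dual likelihood (Brown, 1986; Kauermann, 1996) is the Gaussian likelihood with the covariance matrix and $S$ replaced by their inverses. After maximization over $\sigma^2$, the two log-likelihoods equal, up to constants, $-nd/2$ times the logarithms of
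$$
\mathrm{RSS}(B)=\mathrm{tr}\big((I-B)S(I-B)^T\big),\qquad \mathrm{RSS}^*(B)=\mathrm{tr}(A^TS^{-1}A).
$$
For a hypothesis about $B$, let $\Delta$ be the constrained minimum of $\mathrm{RSS}$ minus its unconstrained minimum $\sum_ks_k$. Define $\Delta^*$ likewise from $\mathrm{RSS}^*$. These quantities determine the test statistics. In the confidence region of Strieder and Drton (2023), the given ordering contributes all $\psi$ for which the hypothesis $\mathcal C(i\to j)=\psi$ has
$$
\Delta\le K\exp\big(\chi^2_{d,1-\alpha}/(nd)\big)-\textstyle\sum_ks_k, \tag{1}
$$
where $K$ is the minimum of $\sum_ks_k$ over all orderings. The key observation of Strieder and Drton (2024a) is that $\mathrm{RSS}^*$ is quadratic in the total effects. Hence, for any number of prescribed total effects, $\Delta^*$ is a rational function that is found by least squares.

The number of complex critical points of a likelihood for generic data is its *maximum likelihood degree* (Catanese et al., 2006). Drton (2018) surveys this notion for structural equation models, Drton and Richardson (2004) found quintic equations and multimodality in seemingly unrelated regressions, and Sturmfels, Timme and Zwiernik (2020) compare classical and dual degrees of linear covariance models. None of these works treats the degree of a total effect hypothesis.

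## 3. Solving the Likelihood Equations for Causal Effects

In this section, we reduce the classical problem to a single rational function and count its critical points. We shift the node labels so that the cause is $0$ and the last outcome under consideration is $N$.

### 3.1. Elimination of the Direct Effects

Let $t=(t_0,\dots,t_N)$ be the response to a unit change in $X_0$ while $X_H$ is held fixed. That is, $t_0=1$, $t_H=0$, and $t_k=\sum_{0\le l<k}B_{kl}t_l$ for the other nodes. Define $w$ by $t_k=\sum_{l=0}^k\hat A_{kl}w_l$, and put
$$
u_k=\frac{w_k}{\sqrt{s_k}},\qquad R_k=\sum_{l=0}^ku_l^2,\qquad y_k=\frac{u_k^2}{R_{k-1}},\qquad f(u)=\sum_{k=1}^Ns_ky_k .
$$

**Lemma 3.1.** *Among all $B$ with response $t$, the smallest residual variance of a node $k\in\{1,\dots,N\}\setminus H$ is $s_k(1+y_k)$. For any other node it is $s_k$, and these minima are attained simultaneously. In particular, for a hypothesis on total effects of node $0$, the quantity $\Delta$ is the minimum of $f$ on an affine space.*

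*Proof.* Let $E=(B-\hat B)\hat A$, so that $I-B=(I-E)\hat A^{-1}$. The residual variance of node $k$ is $s_k+\sum_{l<k}s_lE_{kl}^2$. Prescribing $t$ imposes only the equations $\sum_{0\le l<k}E_{kl}w_l=w_k$ for $k\in\{1,\dots,N\}\setminus H$, each on its own row of $E$. By the Cauchy–Schwarz inequality, the minimal increase in such a row is $w_k^2/R_{k-1}=s_ky_k$. ∎

Next, let $g(B)=\mathcal C_H(0\to N)$. Since $\partial g/\partial B_{N0}=1$, the hypothesis $g(B)=\psi$ is a smooth hypersurface. Let $\mathcal X$ be the set of complex tuples $(S,\psi,B,\lambda)$, with $S$ symmetric, that satisfy
$$
g(B)=\psi,\qquad \nabla\mathrm{RSS}(B)=2\lambda\nabla g(B). \tag{2}
$$
The following argument is standard for Euclidean distance problems (Draisma et al., 2016).

**Lemma 3.2.** *The variety $\mathcal X$ is smooth and irreducible. Its projection to the data $(S,\psi)$ is dominant and generically finite.*

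*Proof.* The gradient of $\mathrm{RSS}$ is the strictly lower triangular part of $-2(I-B)S$. As a linear map of $S$, it has the $d$-dimensional kernel $\{ADA^T:D\text{ diagonal}\}$ and is therefore surjective. Thus, $\mathcal X$ is an affine bundle of rank $d$ over the space of pairs $(B,\lambda)$, and its dimension equals that of the data space. The projection is dominant because a real minimizer exists for every positive definite $S$ and real $\psi$. ∎

Consequently, a nonzero rational function on $\mathcal X$ vanishes at no critical point for generic data. This applies to $\lambda$, $\mathrm{RSS}$ and all $R_k$. The *Galois group* of the equations is that of the Galois closure of $\mathbb C(\mathcal X)$ over $\mathbb C(S,\psi)$. It equals the monodromy group, which consists of the permutations of the solutions induced by loops in the complex data space (Harris, 1979).

### 3.2. Maximum Likelihood Degree of a Total Effect

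We say that a function of the data has a *closed form* if, on some nonempty open set of real data, it is given by an expression in arithmetic operations and roots. Our first main result relies on a degree computation, Lemma 3.4, which we give after the proof.

**Theorem 3.3.** *The hypothesis $\mathcal C(0\to N)=\psi$ has maximum likelihood degree*
$$
\nu_N=\frac{4^N-1}{3}=1,\ 5,\ 21,\ 85,\ 341,\ \dots
$$
*Moreover, $\Delta$ is a root of an irreducible polynomial of degree $\nu_N$ over $\mathbb C(S,\psi)$ whose Galois group is the full symmetric group. In particular, $\Delta$ has a closed form if and only if $N=1$.*

*Proof.* *Reduction.* Put $a_l=\hat A_{Nl}\sqrt{s_l}$ for $l\ge1$ and $a_0=(\hat A_{N0}-\psi)\sqrt{s_0}$, so that the hypothesis reads $a^Tu=0$. Let $p^T$ be $\lambda$ times row $N$ of $\hat A(I-E)^{-1}$. In the coordinates $E$, the second equation in (2) is $s_lE_{kl}=p_kw_l$. It gives, for $1\le l\le N$,
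$$
w_l=p_lR_{l-1},\qquad p_l-\frac{w_l}{s_l}\sum_{k>l}p_k^2=\lambda\hat A_{Nl}.
$$
Eliminating $p$ yields $\partial_lf(u)=2\lambda a_l$. As $f$ is homogeneous of degree zero, Euler's identity shows that $a^Tu=0$ is equivalent to the same equation for $l=0$. These steps are reversible. Replacing $u$ by $\lambda u$, we obtain a bijection between the critical points and the solutions of
$$
\nabla f(u)=2a,\qquad u\in\mathbb C^{N+1},\qquad R_0\cdots R_{N-1}\ne0. \tag{3}
$$
Scaling $a$ merely rescales the solutions. Up to this scaling, every $(a,s)$ with nonzero entries arises from complex data.

Set $v_k=u_k/R_{k-1}$ and $Q_l=\sum_{k>l}s_kv_k^2$. Then (3) is equivalent to the recursion
$$
Q_0=-a_0/u_0,\qquad Q_k=Q_{k-1}-s_kv_k^2,\qquad v_k(s_k-R_{k-1}Q_k)=a_k \tag{4}
$$
for $1\le k\le N$, together with $Q_N=0$.

*Counting.* By Lemma 3.4, the equations (4) for $k<N$ define a curve $\Gamma_{N-1}$ on which $Q_{N-1}$ has degree $\nu_N$. The remaining equations say that $v_N=a_N/s_N$ and $Q_{N-1}=a_N^2/s_N$. For all but finitely many $a_N$, this level set consists of $\nu_N$ points, which give distinct vectors $u$ and avoid the zeros of $R_0\cdots R_{N-1}$. The parameters so obtained are Zariski dense, so $\nu_N$ is the generic count.

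*Galois group.* Let $m=N-1\ge1$, fix the parameters with index below $m$ as in Lemma 3.4, and consider the family
$$
\sqrt{s_m}=\zeta,\qquad a_m=\zeta\omega,\qquad s_N=1,\qquad a_N=\zeta .
$$
Here $Q_m=\zeta^2$, and eliminating $v_m$ from (4) leaves one equation on $\Gamma_{m-1}$,
$$
Q_{m-1}=\zeta^2+\omega^2Y,\qquad Y:=(1-R_{m-1})^{-2}. \tag{5}
$$
The functions $Q_{m-1}$ and $Y$ have degrees $\nu_m$ and $4^m$, which are coprime. Hence, $(Y,Q_{m-1})$ maps $\Gamma_{m-1}$ birationally onto an irreducible plane curve. The two functions have no common pole, so this curve has degree $\nu_m+4^m=\nu_N$. Equation (5) intersects it with a general line. The function $R_m=R_{m-1}(1+R_{m-1}Y\omega^2/\zeta^2)$ does not vanish at a general such intersection. Thus, a general member of the family has all $\nu_N$ solutions of (3), and the monodromy group of the family is a subgroup of the Galois group.

The monodromy group of the line sections of an irreducible complex plane curve is the full symmetric group (Arbarello et al., 1985, Chapter III, §1). Passing from the line coordinates $(\zeta^2,\omega^2)$ to their Galois cover $(\zeta,\omega)$ gives a normal subgroup. A general tangent line is simply tangent at one point and has $\zeta\omega\ne0$. The cover is unramified there, so the subgroup contains a transposition. It is therefore the full symmetric group.

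*Critical values.* Along a local solution $u(a)$ of (3), we have $a^Tu=0$, and so $df=2a^Tdu=-2u^Tda$. Different solutions thus have generically different values of $f$. The critical value therefore generates $\mathbb C(\mathcal X)$, and $\Delta$ is a root of its minimal polynomial. An irreducible polynomial with a root expressible by radicals has a solvable Galois group, which fails for $\nu_N\ge5$. ∎

It remains to study the curves defined by (4). Put $Z_k=R_kQ_k$. Then $Z_0=-a_0u_0$, and step $k$ of (4) becomes
$$
s_ku_k^3+R_{k-1}(s_k-Z_{k-1})u_k-a_kR_{k-1}^2=0,\qquad Z_k=Z_{k-1}-a_ku_k. \tag{6}
$$
Let $\Gamma_0$ be the Riemann sphere with coordinate $u_0$, and let $\Gamma_k\to\Gamma_{k-1}$ be the smooth compact triple cover defined by the cubic. We call a point of $\Gamma_k$ *finite* if $u_0\neq\infty$. Since the leading coefficients in (6) are constant, $u_k$, $R_k$ and $Z_k$ are holomorphic at finite points. These points parametrize all solutions of the cubics, bijectively up to finitely many exceptions.

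**Lemma 3.4.** *Let all $s_k\neq0$. One can choose nonzero $a_0,a_1,\dots$ successively, each arbitrarily in a nonempty open subset of $\mathbb C$ that depends on the earlier choices, such that every $\Gamma_k$ is connected and*
$$
\deg Z_k=4^k,\qquad \deg R_k=2\cdot4^k,\qquad \deg Q_k=\nu_{k+1}.
$$
*Every pole of $Q_k$ is a zero of $R_k$.*

*Proof.* We use induction and include the claim that, at each infinite point, $Z_k$ has a pole and $R_k$ has a pole of twice that order. All claims hold for $k=0$. For the step, write $R,Z,Q$ for the functions on $\Gamma_{k-1}$, and $s,a,u,v$ for the quantities with index $k$.

Since $3$ does not divide $\deg R$, some zero of $R$ has an order not divisible by $3$. A small loop around it permutes the roots of $s\tilde u^3=R^2$ cyclically. With $u=a^{1/3}\tilde u$, the cubic becomes
$$
s\tilde u^3+a^{-2/3}R(s-Z)\tilde u=R^2 .
$$
For large $|a|$, the same loop permutes its roots cyclically, so $\Gamma_k$ is connected.

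Consider an infinite point of $\Gamma_{k-1}$, where $Z$ and $R$ have poles of orders $e$ and $2e$. The coefficients of $u^3,u,1$ in (6) have pole orders $0,3e,4e$. By the Newton polygon, two Puiseux roots satisfy $su^2\sim RZ$, and one satisfies $u\sim-aR/Z$. For each of the first two, $Z_k$ and $R_k$ have pole orders $3e/2$ and $3e$. For the third,
$$
Z_k\sim Z(1+a^2R/Z^2),\qquad R_k\sim R(1+a^2R/Z^2),
$$
so the orders are $e$ and $2e$ once we exclude finitely many $a$. The ratio of the orders is preserved. Moreover, the pole orders of $Z_k$ above the given point add up to $3e/2+3e/2+e=4e$. This gives the degrees of $Z_k$ and $R_k$. It also shows that $Q_k=Z_k/R_k$ vanishes at all infinite points, with total order $4^k$, and has poles only where $R_k=0$.

At a finite zero of $Q_k$, the equations (4) force $v=a/s$ and $Q=a^2/s$. After excluding finitely many further $a$, this is a regular value of $Q$, attained at $\nu_k$ finite points. Near each of them, $R=\phi(Q)$ for a holomorphic $\phi$. In the coordinates $(Q_k,v)$, the cover is given by
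$$
v\big(s-Q_k\,\phi(Q_k+sv^2)\big)=a .
$$
At $(0,a/s)$, the derivative of the left side in $v$ is $s\neq0$. Hence, exactly one zero of $Q_k$ lies above the point, and it is simple. In total, $\deg Q_k=4^k+\nu_k=\nu_{k+1}$. ∎

For example, if $N=2$, then $x=u_1/u_0$ solves the quintic
$$
s_1x(1+x^2)^2+(a_0+a_1x)(a_1-a_0x)=0 .
$$

### 3.3. Dual Likelihood for Controlled Effects

Matrix inversion exchanges direct and total effects (Strieder and Drton, 2024a). For controlled effects, it exchanges held and free nodes. The underlying identity belongs to the calculus of partial inversion (Wermuth, Wiedenbeck and Cox, 2006).

**Lemma 3.5.** *The dual likelihood problem for $S$ and the hypothesis $\mathcal C_H(0\to N)=\psi$ is the classical problem for $S^{-1}$, the reversed ordering and the hypothesis $\mathcal C_F(N\to0)=-\psi$. This also holds with unrestricted error variances.*

*Proof.* Put $T=I-A^T$. If $\Sigma=ADA^T$ with $D$ diagonal, then $\Sigma^{-1}=(I-T)^{-1}D^{-1}(I-T)^{-T}$. Thus, $T$ is the coefficient matrix of the reversed model. Restrict all matrices to the nodes $0,\dots,N$, which commutes with inverting triangular matrices, and let $U=H\cup\{0,N\}$. The Schur complement formula gives
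$$
(A_{UU})^{-1}=I-B_{UU}-B_{UF}(I-B_{FF})^{-1}B_{FU}.
$$
The $(N,0)$ entry on the right is $-\mathcal C_H(0\to N)$. On the left, it is the $(0,N)$ entry of $(I-T_{UU})^{-1}$, which sums the paths of $T$ from $N$ to $0$ with interior in $H$. ∎

**Theorem 3.6.** *For the hypothesis $\mathcal C_H(0\to N)=\psi$, the quantity $\Delta$ has a closed form if and only if $F=\emptyset$, and $\Delta^*$ has a closed form if and only if $H=\emptyset$.*

*Proof.* By Lemma 3.5, it suffices to treat $\Delta$. If $F=\emptyset$, the constraint is linear and $\Delta$ is rational. Otherwise, consider data in which $X_H$ is uncorrelated with all other variables. Then $\mathrm{RSS}$ is the criterion for the model without $H$, plus a nondegenerate quadratic function of coefficients that do not enter the constraint. By Theorem 3.3, there are $\nu_{|F|+1}\ge5$ nondegenerate critical points with distinct values, and loops within these special data induce all their permutations.

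Nondegenerate critical points persist under small perturbations of the loops in the full data space. By Lemma 3.2, their values are roots of the same irreducible polynomial as $\Delta$. Its Galois group thus has a subgroup that maps onto a nonsolvable group, so it is not solvable. ∎

## 4. Computation of Likelihood Ratios for Causal Effects

A large algebraic degree need not make numerical computation difficult. In this section, we determine when it is difficult.

### 4.1. Convexity of Likelihood Regions

Let $H=\emptyset$ and $N\ge2$. By Lemma 3.1, the joint likelihood regions for the total effects $t_1,\dots,t_N$ are the compact sets $\mathcal K(c)=\{t:f(u)\le c\}$, with $c>0$. Their dual counterparts are ellipsoids. Define
$$
s_*:=\min_{1\le k<N}s_k .
$$

**Theorem 4.1.** *The region $\mathcal K(c)$ is convex if and only if $c\le s_*$. Moreover, under a hypothesis that prescribes some of $t_1,\dots,t_N$, any real critical point $B$ with $\mathrm{RSS}(B)-\mathrm{RSS}(\hat B)\le s_*$ is the unique global minimizer.*

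*Proof.* We work with $u$, which is an affine function of $t$. Suppose first that $c>s_k$ for some $1\le k<N$. Scale $u_0$ to $1$, and set all coordinates other than $u_0,u_k,u_N$ to zero. The resulting section is
$$
s_Nu_N^2\le c+(c-s_k)u_k^2-s_ku_k^4 .
$$
The right side has a strict local minimum at $u_k=0$, so the section is not convex.

Now let $c\le s_*$. Since $u_N$ enters $f$ only through $s_Nu_N^2$, we may rescale it and assume $s_N\ge c$. By homogeneity, we may regard $f$ as a function on the open unit hemisphere $u_0>0$, where segments become arcs of great circles. The set $O=\{f<c\}$ is connected with closure $\{f\le c\}$, because it is an ellipsoid in the coordinates $x_k=u_k/\sqrt{R_{k-1}}$.

The second derivative of $f$ along a great circle with unit tangent $h\perp u$ is $h^T\nabla^2f(u)h$. By Lemma 4.2 below, $f$ is convex along every arc in $O$. Consider the pairs in $O\times O$ whose connecting arc lies in $O$. They form a nonempty open set. This set is also relatively closed, since $f$ is bounded on such an arc by its larger endpoint value, and this bound passes to limits. Hence, it is all of $O\times O$, and $\mathcal K(c)$ is convex.

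At a real critical point, $B$ is optimal given $t$, and $t$ is stationary for $f$ on the affine hypothesis space. Let $c\le s_*$ be its value. The case $c=0$ is clear. For $c>0$, the derivative of $f$ in the last nonzero coordinate of $u$ is nonzero. The hypothesis space therefore lies in a supporting hyperplane of $\mathcal K(c)$, and $f\ge c$ on it. A second minimizer would make the rational function $f$ constant on a segment, and hence on a line. This contradicts the compactness of $\mathcal K(c)$. ∎

The proof used the following inequality.

**Lemma 4.2.** *If $u_0>0$, $f(u)\le c\le\min_{1\le k\le N}s_k$ and $h^Tu=0$, then $h^T\nabla^2f(u)h\ge0$.*

*Proof.* With $x_k=u_k/\sqrt{R_{k-1}}$, define
$$
V_k=\frac1{R_k}\sum_{l\le k}u_lh_l,\qquad P_k=\sum_{l\le k}(h_l-V_ku_l)^2,\qquad \gamma_k=\frac{h_k-V_{k-1}u_k}{\sqrt{R_{k-1}}},\qquad f_k=\sum_{l=1}^ks_ly_l .
$$
Then $V_N=0$ and $P_0=0$. The updating formulas of least squares give
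$$
V_k-V_{k-1}=\frac{x_k\gamma_k}{1+y_k},\qquad P_k-P_{k-1}=\frac{R_{k-1}\gamma_k^2}{1+y_k}. \tag{7}
$$
In particular, $P_k/R_k\le\sum_{l\le k}\gamma_l^2$. With $\tilde\epsilon=\epsilon/(1+\epsilon V_{k-1})$, we have
$$
y_k(u+\epsilon h)=\frac{(x_k+\tilde\epsilon\gamma_k)^2}{1+\tilde\epsilon^2P_{k-1}/R_{k-1}} .
$$
Let $q=\frac12h^T\nabla^2f(u)h$. Taking the coefficient of $\epsilon^2$, exchanging the order of summation and using $f_N\le c$, we obtain
$$
\begin{aligned}
q&=\sum_ks_k\Big(\gamma_k^2-2V_{k-1}x_k\gamma_k-y_k\frac{P_{k-1}}{R_{k-1}}\Big)\\
&\ge\sum_k(s_k-c+f_k)\gamma_k^2-2\sum_ks_kV_{k-1}x_k\gamma_k .
\end{aligned}
$$
Put $b_k=s_k-c/(1+y_k)\in[0,s_k]$. Then
$$
s_k-c+f_k=(1+y_k)b_k+f_{k-1},\qquad s_kx_k\gamma_k=b_kx_k\gamma_k+c(V_k-V_{k-1}).
$$
Furthermore, $2\sum_kV_{k-1}(V_k-V_{k-1})\le V_N^2-V_0^2\le0$, and $V_{k-1}x_k\gamma_k\le V_kx_k\gamma_k$ by (7). Completing squares gives
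$$
q\ge\sum_kf_{k-1}\gamma_k^2+\sum_kb_k(\gamma_k^2-2V_kx_k\gamma_k)\ge\sum_kf_{k-1}\gamma_k^2-\sum_ks_ky_kV_k^2 .
$$
Finally, $\sum_ly_l\le1$. By (7), $V_N=0$ and the Cauchy–Schwarz inequality, $V_k^2\le\sum_{l>k}\gamma_l^2$. The subtracted sum is therefore at most $\sum_lf_{l-1}\gamma_l^2$, and $q\ge0$. ∎

Note that Theorem 4.1 gives a certificate for the numerical optimization in Strieder and Drton (2023). We have $s_k\ge1/(S^{-1})_{kk}$ in every ordering. Hence, if
$$
K\Big(\exp\big(\chi^2_{d,1-\alpha}/(nd)\big)-1\Big)\max_k(S^{-1})_{kk}\le1, \tag{8}
$$
then the level in (1) is at most $s_*$ for all orderings simultaneously. For a fixed distribution, (8) holds with probability tending to one.

### 4.2. A Sharp Computational Threshold

To carry out a test, one needs $\Delta$ only up to the level of rejection. For a fixed rational $\kappa>0$, we therefore consider the following problem $\mathrm P(\kappa)$. The input consists of $S$, a hypothesis $\mathcal C(0\to j)=\psi_j$ for $j\in J$ with $N=\max J\geq2$, and an accuracy $\delta>0$. All numbers are rational and written in binary. The task is to compute $\min\{\Delta,\kappa s_*\}$ to within $\delta$.

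**Theorem 4.3.**

*a) If $\kappa\le1$, then $\mathrm P(\kappa)$ is solvable in polynomial time.*

*b) If $\kappa>1$, then $\mathrm P(\kappa)$ is NP-hard, even if $|J|=2$. For unrestricted $J$, it is NP-hard with $\delta=d^{-7}$. Both statements hold for data with all $s_k=1$, which fit the equal variance model exactly.*

*Proof of a).* In the coordinates $w$, the function $f$ is rational with rational coefficients, so membership in $\mathcal K(c)$ can be checked exactly. Since $f\le s_0\sum_{k\ge1}w_k^2$, the region contains the ball of radius $\sqrt{c/s_0}$. Since $R_N\le R_0\prod_k(1+c/s_k)$, it lies in a ball whose radius has polynomial bit length. As $R_k\ge1/s_0$, the Lipschitz constant of $f$ on any such ball also has polynomial bit length.

Given a membership oracle and inner and outer balls for a convex body, a convex quadratic function can be minimized over it, up to an error $\eta$ in feasibility and value, in time polynomial in the input and $\log(1/\eta)$ (Grötschel, Lovász and Schrijver, 1988, Section 4.3). For $\delta/4\le c\le\kappa s_*$, Theorem 4.1 lets us apply this to $\|t_J-\psi_J\|^2$ on $\mathcal K(c)$. In the output, replace $t_J$ by $\psi_J$ and evaluate $f$.

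If $\Delta\le c$, a suitable $\eta$ of polynomial bit length ensures a value of at most $c+\delta/4$. Conversely, such a value shows that $\Delta\le c+\delta/4$. Bisection on $c$ proves the claim. ∎

For part b), we encode signs by the minimizers of a smooth function, a familiar device in nonconvex optimization (compare Murty and Kabadi, 1987). Let $M\in\mathbb Z^{r\times m}$ have entries bounded in absolute value by $\mu\ge1$. Call $M$ *balanced* if $M\xi=0$ for some $\xi\in\{\pm1\}^m$. Deciding this is NP-hard for $r=1$, where it is Partition. It is also NP-hard for $\mu\le3$, by reduction from One-in-Three 3SAT (Garey and Johnson, 1979). Indeed, add one extra sign, which may be taken to be $+1$ by symmetry, and require that it and the three literals of each clause sum to zero.

Fix $\epsilon\in(0,1]$, and put $\rho=(p^2+1)/(p^2-1)$ and $\tau=2p/(p^2-1)$, where $p\ge2$ is the least integer with $(m+1)\tau^2\le\epsilon/2$. Then $\rho^2=1+\tau^2$, and $\tau^2$ is of order $1/m$. For $u=(1,u_1,\dots,u_m)$, define
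$$
\Phi(u)=\sum_{k=1}^my_k+\frac{\rho^{2m+2}}{R_m},\qquad \tilde Mu=M\Big(\frac{u_k}{\tau\rho^{k-1}}\Big)_{k=1}^m,
$$
and set
$$
c_0=1+(m+1)\tau^2,\qquad \delta_0=\Big(\frac{\tau^2}{64m^2\mu}\Big)^2 .
$$

**Lemma 4.4.** *We have $\Phi\ge c_0$. If $M$ is balanced, some $u$ satisfies $\Phi(u)=c_0$ and $\tilde Mu=0$. Otherwise, $\Phi(u)\le c_0+\delta_0$ implies $R_m<8$ and $\|\tilde Mu\|_\infty\ge1/2$.*

*Proof.* Let $z_k=(1+y_k)/\rho^2$ for $k\le m$, and $z_{m+1}=\rho^{2m}/R_m$. Then $\prod_kz_k=1$, and so
$$
\Phi-c_0=\rho^2\sum_{k=1}^{m+1}(z_k-1-\log z_k)\ge\sum_{k=1}^{m+1}(\sqrt{z_k}-1)^2 . \tag{9}
$$
The left side vanishes exactly when $u_k=\pm\tau\rho^{k-1}$ for all $k$. This proves the first two claims.

If $\Phi\le c_0+\delta_0$, then $\sum_ky_k\le2$, so $R_m\le e^2<8$. Also, (9) gives $|y_k-\tau^2|\le4\sqrt{\delta_0}$. On the simplex $\{y\ge0:\sum_ky_k\le2\}$, all partial derivatives of $u_k^2=y_k\prod_{l<k}(1+y_l)$ are below $8$. With $\xi_k$ the sign of $u_k$, it follows that
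$$
\Big|\frac{u_k}{\tau\rho^{k-1}}-\xi_k\Big|\le\Big|\frac{u_k^2}{\tau^2\rho^{2k-2}}-1\Big|\le\frac{32m\sqrt{\delta_0}}{\tau^2}=\frac1{2m\mu}.
$$
Thus, $\|\tilde Mu-M\xi\|_\infty\le1/2$, while $\|M\xi\|_\infty\ge1$ if $M$ is not balanced. ∎

*Proof of Theorem 4.3 b).* Take $\epsilon=\min\{\kappa-1,1\}$, so that $c_0+\delta_0\le\kappa$. Use the nodes $0,\dots,N$ with $N=m+1+r$. Let $\hat A$ be the identity, except for the block $\tilde M$ in the last $r$ rows and the columns $0,\dots,m$. Set $S=\hat A\hat A^T$. Prescribe the total effect $\rho^{m+1}$ on node $m+1$ and total effect zero on the last $r$ nodes. This instance has polynomial bit length.

The hypothesis says that $u_{m+1}=\rho^{m+1}$ and that the last $r$ coordinates equal $-\tilde Mu$. Hence,
$$
f=\Phi+\sum_{k>m+1}y_k\ \ge\ \Phi+\log\frac{R_N}{R_{m+1}}\ =\ \Phi+\log\Big(1+\frac{\|\tilde Mu\|^2}{R_m+\rho^{2m+2}}\Big),
$$
with equality when $\tilde Mu=0$. If $M$ is balanced, then $\Delta=c_0$. Otherwise, as $\rho^{2m+2}<2$, Lemma 4.4 gives
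$$
\Delta\ge c_0+\min\{\delta_0,\log(41/40)\}=c_0+\delta_0 .
$$
Accuracy $\delta_0/3$ distinguishes the two cases. For $r=1$, we have $|J|=2$. For $\mu\le3$, the gap $\delta_0$ is of order $m^{-6}$ and exceeds $3d^{-7}$ for large $m$. ∎

Note that (9) also shows how uniqueness is lost at the threshold. For $S=I$ and a single prescribed effect with $|\psi|>1$, there are $2^{N-1}$ global minimizers. Their value $\Delta=N|\psi|^{2/N}-N+1$ tends to $s_*=1$ as $|\psi|\downarrow1$.

### 4.3. Computation for a Single Effect

For one total effect, a conservative approximation of the likelihood interval is available at every level $c$. By sign symmetry and connectedness of the region, $\{\psi:\Delta\le c\}$ is the interval with center $\hat A_{N0}$ and half-width $W_1(c)/\sqrt{s_0}$, where $W_{N+1}=0$ and
$$
W_k(b)=\max_{0\le e\le b}\Big\{|a_k|\sqrt{e/s_k}+\sqrt{1+e/s_k}\;W_{k+1}(b-e)\Big\}.
$$
This follows from $u_k^2=u_0^2y_k\prod_{l<k}(1+y_l)$, with $e=s_ky_k$. For an integer $L\geq1$, run the recursion on the multiples of $c/(NL)$ with total budget $c+c/L$. Rounding an optimal allocation upward shows that the result lies between $W_1(c)$ and $W_1(c+c/L)$. This takes $O(N^3L^2)$ arithmetic operations and square roots, and it never loses coverage.

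With held nodes or missing edges, a single effect already leads to a hard problem, and the variance assumption is not needed. For unrestricted error variances, we let $\Delta$ and $\Delta^*$ denote the respective likelihood ratio statistics divided by $n$.

**Theorem 4.5.** *With equal or with unrestricted error variances, each of the following is NP-hard to compute to within $d^{-7}$:*

*a) $\Delta$ for one controlled effect in a complete DAG;*

*b) $\Delta^*$ for one controlled effect in a complete DAG;*

*c) $\Delta$ for one total effect in the model of a given, not necessarily complete, DAG.*

*Proof.* Part b) follows from a) and Lemma 3.5. Part c) follows from a) by deleting all edges into $H$. This turns the controlled effect into a total effect, and it changes the constrained and unconstrained criteria by the same constant.

For a), take $\epsilon=1$ and $\mu\le3$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{m+1}$ onto the kernel of $\tilde M$. It is a rational matrix of polynomial bit length. Write $\eta=\|u-\Pi u\|$, so that $\|\Pi u\|^2=R_m-\eta^2$. The rows of $\tilde M$ have norm at most $\mu\sqrt m/\tau$. Thus, $\|\tilde Mu\|_\infty\ge1/2$ implies
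$$
\eta^2\ge\frac{\tau^2}{4m\mu^2}\ge1024\,\delta_0 . \tag{10}
$$

*Equal variances.* Order the nodes as $0$, the free nodes $1,\dots,m$, a set $H$ of $m+1$ held nodes, and the outcome. Let $\hat A$ be the identity, except for the block $\frac34\Pi$ in rows $H$ and columns $0,\dots,m$. Set $S=\hat A\hat A^T$ and $\psi=\frac54\rho^{m+1}$. The held nodes have coordinates $-\frac34\Pi u$. By Lemma 3.1, $\Delta$ is the minimum of
$$
\sum_{k=1}^my_k+\frac{\rho^{2m+2}}{R_m-\frac9{25}\eta^2}\ \ge\ \Phi+\frac{9\eta^2}{25R_m^2},
$$
with equality for $\eta=0$. By Lemma 4.4 and (10), $\Delta=c_0$ if $M$ is balanced, and $\Delta\ge c_0+\delta_0$ otherwise.

*Unrestricted variances.* By Lemma 3.1, we now minimize the sum of $\log(1+y_k)$ over the free nodes and the outcome. After each free node $k$, insert a held node $k'$ with $\hat A_{k'k}=\frac34$. Replace the block $\frac34\Pi$ by $\frac34\Pi\,\mathrm{diag}(1,\frac54,\dots,\frac54)$, and set $\psi=\frac53\rho^{m+1}$. Evaluate $z_k$, $R_m$, $\eta$ and $\Phi$ at $(1,\frac54u_1,\dots,\frac54u_m)$. With $\beta=\frac{16}9\rho^2\in[1,3]$, the criterion becomes
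$$
m\log\tfrac9{25}+\sum_{k=1}^m\log(1+\beta z_k)+\log\Big(1+\frac{\beta z_{m+1}}{1-9\eta^2/(25R_m)}\Big). \tag{11}
$$
The function $x\mapsto\log(1+\beta e^x)$ exceeds its tangent at zero by at least $C\min\{x^2,1\}$, for an absolute constant $C>0$. Since $\sum_k\log z_k=0$, expression (11) is at least
$$
c_1+C\sum_{k=1}^{m+1}\min\{(\log z_k)^2,1\},\qquad c_1:=m\log\tfrac9{25}+(m+1)\log(1+\beta).
$$
If $M$ is balanced, the value $c_1$ is attained. Suppose that it is not balanced and that (11) is at most $c_1+C\delta_0/2$. Then all $|\log z_k|\le1$, and the identity in (9) gives $\Phi\le c_0+\delta_0$. Lemma 4.4 yields $R_m<8$ and (10). The presence of $\eta$ then raises the last term of (11) by at least an absolute constant times $\delta_0$.

In both models, the balanced and unbalanced cases are therefore separated by a gap of order $m^{-6}$. ∎

## 5. Conclusion

For total effects, dual likelihood replaces a problem of degree $(4^N-1)/3$ by one of degree one. For several outcomes, it replaces an NP-hard problem by least squares. At the same time, the classical likelihood is better behaved than its degree suggests. Under the checkable condition (8), all regions that enter the classical confidence set are convex, so each ordering can be handled in polynomial time with a global guarantee. Our hardness results are worst-case statements and do not contradict this.

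The advantage of dual likelihood is specific to total effects. Once an intervention holds one intermediate variable fixed and leaves another free, neither likelihood has a closed form. This limits how far the correspondence between direct and total effects can be carried to other causal targets.

All results concern a fixed ordering, and we have not studied the cost of searching over orderings. Two further questions remain open. For a single total effect above the threshold, we do not know whether the approximation scheme of Section 4.3 can be replaced by an algorithm that is polynomial in the number of digits. Moreover, Theorem 3.3 concerns the test statistic, and we have not determined the algebraic degree of the endpoints of the classical likelihood interval.
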